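# A short proof of the privacy amplification theorem for the Multiple Hash Mechanism

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multidimensional categorical data; Shuffled differential privacy; Privacy blanket; Second moment

## Abstract

The Multiple Hash Mechanism (MHM) collects records with $d$ categorical attributes under shuffled differential privacy by hashing them into $g>d$ buckets. Its privacy analysis rests on a theorem of Wang et al. (2025), which computes the mean of the privacy amplification random variable and bounds its range and second moment. The published proof optimizes over hash collisions and uses two separate moment computations, both deferred to a supplement. This paper gives a self-contained proof of the whole theorem, with the same constants. The variable is an affine function of two random variables that lie in $[0,g/d]$ and have mean one. This gives the mean and the range at once, and a single pointwise inequality gives the second moment. The same argument determines, for a positive local budget, when the second moment bound is attained. For $g\ge 2d$ it extends to every convex function of the variable.

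## 1. Introduction

Frequency estimation on categorical records is a basic step in data analysis, and such records are often sensitive. In shuffled differential privacy (SDP), users randomize their own records and a shuffler permutes the reports before the curator sees them (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019). The permutation amplifies privacy, so users may add less noise. How much less is decided by an amplification bound, which should therefore be easy to verify.

For records with several attributes, Wang et al. (2025) proposed MHM and analyzed it with the privacy blanket method of Balle et al. (2019). That method needs the mean, the range and the second moment of one random variable $L$. The main theorem of Wang et al. (2025, Theorem 1) supplies all three. The apparent obstacle is that different attributes can hash to the same bucket, so the distribution of $L$ depends on the collisions within and between two records.

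We show that these collisions need not be analyzed. After the uniform part of a report's distribution is removed, the remaining density lies between $0$ and $g/d$ and averages to $1$, whatever the collisions are. It then suffices to bound a square by a linear function of two such densities.

The contributions are the following.

1. We prove all three parts of the theorem with the original constants. The proof invokes no earlier lemma, uses no calculus, and evaluates no sum of squares or products of probabilities.
2. For a positive local budget, we characterize equality in the second moment bound.
3. For $g\ge 2d$, we extend that bound from the square to all convex functions.

Section 2 discusses earlier work, and Section 3 gives the definitions and describes the published proof. Section 4 contains the entire new proof. Section 5 treats the two additions, which Section 4 does not need, and Section 6 concludes.

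## 2. Related work

Balle et al. (2019) introduced the privacy blanket and the variable $L$. In the arXiv version of their paper, Lemma 5.4 gives its mean and generic bounds for pure locally private randomizers. Lemma 5.7 sharpens the bounds for $k$-ary randomized response. That randomizer is MHM with $d=1$, $g=k$ and the identity as the only hash function, so it has no collisions. It is the model for our argument, which shows that the constants for MHM are those of randomized response with $k$ replaced by the real number $g/d$.

The sampling rule of MHM comes from the collision mechanism of S. Wang et al. (2021). The decomposition of MHM into a uniform and a data-dependent part is due to Wang et al. (2025). We use this decomposition and reprove it.

The estimate $u^2\le ku$ for $u\in[0,k]$ is classical and underlies the variance inequality of Bhatia and Davis (2000). Shvets (2026, Theorem 4.2) applies that inequality in the shuffle model, to a single likelihood ratio. We claim no novelty for the estimate. Our step is to use it on the data-dependent part of $L$, where the cross term can simply be dropped. Table 1 compares the closest analyses.

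**Table 1.** The closest analyses.

| Work | Object | Treatment of the second moment |
|---|---|---|
| Balle et al. (2019), Lemma 5.7 | $L$ for randomized response | Explicit formula, with no collisions to handle |
| Wang et al. (2025), Theorem 1 | $L$ for MHM | Separate derivations for a squared and a mixed moment |
| Shvets (2026), Theorem 4.2 | One likelihood ratio | Bhatia–Davis inequality, with no mixed moment to handle |
| This paper | $L$ for MHM | One pointwise linear bound |

Other work bounds the privacy loss after shuffling by different means. These include clone reductions (Feldman et al., 2021; S. Wang et al., 2023), numerical evaluation of the blanket bound (Su et al., 2025), and its asymptotic expansion (Takagi and Liew, 2026). For the MHM theorem itself, we know of no proof other than the original one.

## 3. Preliminaries

### 3.1. Shuffled differential privacy

A local randomizer maps a record $x$ to a report with probability mass function $r_x$. A blanket decomposition writes $r_x=\gamma\omega+(1-\gamma)v_x$, where $\omega$ and $v_x$ are probability mass functions and neither $\gamma$ nor $\omega$ depends on $x$. For records $x,x'$ and a target budget $\epsilon_s\ge0$, the *privacy amplification random variable* is

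$$
L=\frac{r_x(W)-e^{\epsilon_s}\,r_{x'}(W)}{\omega(W)},\qquad W\sim\omega. \tag{1}
$$

Balle et al. (2019) convert the mean, range and second moment of $L$ into an $(\epsilon_s,\delta_s)$ guarantee for the shuffled reports. That conversion is how the theorem is applied. It plays no part in the statement or in our proof.

### 3.2. Problem definition

Fix integers $1\le d<g$ and a local budget $\epsilon_l\ge0$. Write $[g]=\{1,\dots,g\}$, and put

$$
p=\frac{e^{\epsilon_l}}{de^{\epsilon_l}+g-d},\qquad 
\gamma=\frac{g}{de^{\epsilon_l}+g-d}. \tag{2}
$$

A user holds a record $x\in C_1\times\dots\times C_d$ and draws an index $h$ uniformly from a finite set $\mathcal H$. The index determines one hash function into $[g]$ for each attribute. Let $\mathbf y_h(x)\subseteq[g]$ be the set of resulting hash values, and let $\ell=|\mathbf y_h(x)|$. The only property of the hashing that we use is $\ell\le d$. MHM reports $(h,y)\in\mathcal H\times[g]$ with probability

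$$
r_x(h,y)=\frac1{|\mathcal H|}\cdot
\begin{cases}
p, & y\in\mathbf y_h(x),\\[1mm]
\dfrac{1-p\ell}{g-\ell}, & y\notin\mathbf y_h(x).
\end{cases} \tag{3}
$$

The distribution $\omega$ is uniform, that is, $\omega(h,y)=1/(|\mathcal H|g)$. The problem is to compute $\mathbb EL$ and to bound $L$ and $\mathbb EL^2$.

Section 4.1 of Wang et al. (2025) prints the denominator of $p$ without the factor $d$ on $e^{\epsilon_l}$. The value in (2) is the one given by their sampling rule (their Eq. (1)) and required by their decomposition (their Eqs. (4) and (5)).

### 3.3. Existing proof

Wang et al. (2025) treat the three quantities separately. For the mean, they refer to Balle et al. (2019). For the range, they insert the blanket decomposition into (1) and differentiate with respect to $\ell$ to locate the extreme values. For the second moment, they return to the undecomposed form (1) and expand the square. This requires an upper bound on $\mathbb E[(r_x/\omega)^2]$ and a lower bound on $\mathbb E[r_xr_{x'}/\omega^2]$. Each is written as a sum over $\mathcal H\times[g]$, with the derivation left to a supplementary appendix. Our description is based on their main text, and we have not consulted the appendix. The proof below needs neither of the two moments.

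## 4. A short analysis of MHM under SDP

We abbreviate

$$
k=\frac gd,\qquad s=1-\gamma,\qquad t=e^{\epsilon_s}.
$$

By (2), $s=d(e^{\epsilon_l}-1)/(de^{\epsilon_l}+g-d)\ge0$, and hence

$$
gp=\gamma+sk. \tag{4}
$$

### 4.1. The density of a report

Define

$$
U_x(h,y)=
\begin{cases}
k, & y\in\mathbf y_h(x),\\[1mm]
k\,\dfrac{d-\ell}{g-\ell}, & y\notin\mathbf y_h(x).
\end{cases}
$$

In the notation of Wang et al. (2025), this is $v_x/\omega$.

**Lemma 1.** *For every record $x$, we have $0\le U_x\le k$, $\ \mathbb E\,U_x(W)=1$ and $r_x/\omega=\gamma+sU_x$.*

**Proof.** The bounds hold because $\ell\le d<g$. Fix $h$. The sum of $U_x(h,y)$ over $y\in[g]$ is $k\ell+k(d-\ell)=g$, so $U_x$ has mean one. As functions of $y$, both $r_x/\omega$ and $\gamma+sU_x$ equal $gp$ on $\mathbf y_h(x)$, by (3) and (4). Both are constant off that set, and both sum to $g$. They therefore coincide. □

### 4.2. Privacy amplification analysis

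**Theorem 1** (Wang et al., 2025). *Let $1\le d<g$ and $\epsilon_l,\epsilon_s\ge0$. For all records $x,x'$, the variable $L$ of MHM has the following properties.*

1. $\mathbb EL=1-e^{\epsilon_s}$.

2. $\displaystyle \gamma(1-e^{\epsilon_s})-(1-\gamma)\frac{ge^{\epsilon_s}}{d}\ \le\ L\ \le\ \gamma(1-e^{\epsilon_s})+(1-\gamma)\frac gd$.

3. $\displaystyle \mathbb EL^2\le(e^{2\epsilon_s}+1)\,\frac{p^2dg^2-2pdg+g}{g-d}-2e^{\epsilon_s}\,\frac{g(1-pd)(g+gpd-2d)}{(g-d)^2}$.

**Proof.** Let $U=U_x(W)$ and $V=U_{x'}(W)$. By Lemma 1, both lie in $[0,k]$, both have mean one, and

$$
L=\gamma(1-t)+s\,(U-tV). \tag{5}
$$

Part 1 follows from $\mathbb E(U-tV)=1-t$, and part 2 from $-tk\le U-tV\le k$. For part 3, the bounds $0\le U,V\le k$ give

$$
(U-tV)^2\le U^2+t^2V^2\le k\,(U+t^2V). \tag{6}
$$

The right side has mean $k(1+t^2)$. Therefore

$$
\begin{aligned}
\mathbb EL^2&=(\mathbb EL)^2+s^2\operatorname{Var}(U-tV)\\
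&\le(1-t)^2+s^2\bigl[k(1+t^2)-(1-t)^2\bigr]\\
&=(t^2+1)\bigl[1+(k-1)s^2\bigr]-2t\,(1-s)(1+s).
\end{aligned} \tag{7}
$$

This is part 3 in our notation. Indeed, (4) says that $s=d(gp-1)/(g-d)$, so

$$
1+(k-1)s^2=1+\frac{d(gp-1)^2}{g-d}=\frac{p^2dg^2-2pdg+g}{g-d},
$$

$$
1-s=\frac{g(1-pd)}{g-d},\qquad 1+s=\frac{g+gpd-2d}{g-d}.\qquad\square
$$

## 5. Tightness and an extension

The only loss in part 3 occurs in (6), so the equality case can be read off from it.

**Proposition 1.** *If $\epsilon_l>0$, equality holds in part 3 of Theorem 1 if and only if, for every $h\in\mathcal H$, the sets $\mathbf y_h(x)$ and $\mathbf y_h(x')$ are disjoint and both have size $d$.*

**Proof.** By (6) and (7), the bound exceeds $\mathbb EL^2$ by exactly

$$
s^2\,\mathbb E\bigl[U(k-U)+t^2V(k-V)+2tUV\bigr].
$$

Here $s>0$, each of the three terms is nonnegative, and $\omega$ has full support. So equality holds if and only if $U,V\in\{0,k\}$ and $UV=0$ everywhere.

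Fix $h$. If $|\mathbf y_h(x)|<d$, then $0<U_x(h,\cdot)<k$ on the nonempty complement of $\mathbf y_h(x)$. If $|\mathbf y_h(x)|=d$, then $U_x(h,\cdot)$ is $k$ times the indicator of $\mathbf y_h(x)$. The same holds for $x'$. Thus the first condition says that both sets always have size $d$, and the second then says that they are disjoint. □

Inequality (6) also has an analogue for every convex function. Its proof is a variant of the classical Edmundson–Madansky chord bound (Madansky, 1959).

**Proposition 2.** *Assume $g\ge2d$. Let $Z$ take the values $k$, $-tk$ and $0$ with probabilities $1/k$, $1/k$ and $1-2/k$, and put $L^*=\gamma(1-t)+sZ$. Then $\mathbb E\varphi(L)\le\mathbb E\varphi(L^*)$ for all records $x,x'$ and every convex $\varphi:\mathbb R\to\mathbb R$.*

**Proof.** By (5), it suffices to show $\mathbb E\psi(U-tV)\le\mathbb E\psi(Z)$ for every convex $\psi:\mathbb R\to\mathbb R$. Both $U-tV$ and $Z$ have mean $1-t$. We may therefore subtract a supporting line at $0$ and assume $\psi\ge0$ and $\psi(0)=0$. Convexity then gives $\psi(\lambda z)\le\lambda\psi(z)$ for $\lambda\in[0,1]$.

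If $U-tV\ge0$, then $U-tV=\lambda k$ with $0\le\lambda\le U/k\le1$. Otherwise $U-tV=\lambda(-tk)$ with $0\le\lambda\le V/k\le1$. In both cases

$$
\psi(U-tV)\le\frac Uk\,\psi(k)+\frac Vk\,\psi(-tk).
$$

The right side has mean $(\psi(k)+\psi(-tk))/k=\mathbb E\psi(Z)$. □

When $k\ge2$ is an integer, $L^*$ has the law of the privacy amplification random variable of $k$-ary randomized response with budget $\epsilon_l$, for two distinct inputs. This explains why the two mechanisms share their constants.

## 6. Conclusion

The privacy amplification theorem for MHM follows from the fact that the data-dependent density of a report lies in $[0,g/d]$ and has mean one. Keeping the blanket decomposition in the second moment step replaces two moment derivations by the single inequality (6). The constants are unchanged, so the noise calibration based on the theorem is also unchanged.
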